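# Indian Buffet Hierarchies with Stable-beta Marginals

Claude

*Autonomous unpublished manuscript*

## Abstract

The stable-beta process is the de Finetti measure of the power-law Indian buffet process. We ask when such a process, with concentration $c$ and stability exponent $\sigma$, can be the parent of another with parameters $(c',\sigma')$, the child being obtained by perturbing each atom independently and without bias. Suppose that one perturbation must work for every base measure, with atomic base measures treated as in Roy's definition. We show that it exists exactly when $0<\sigma'\le\sigma$ and $c'/\sigma'\le c/\sigma$, or $\sigma=\sigma'=0$ and $c'\le c$. It is then essentially unique, and we construct it from a new two-color Chinese restaurant process. The same condition decides when a Pitman-Yor process can be the parent of another through an independent exchangeable seating plan. This extends Pitman's coagulation-fragmentation duality, which covers the equality $c'/\sigma'=c/\sigma$. If only smooth base measures matter, the exact condition is the weaker pair $\sigma'\le\sigma$ and $c'+\sigma'\le c+\sigma$.

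## 1 Introduction

The three-parameter Indian buffet process (IBP) of Teh and Görür [1] is a prior over binary matrices whose feature counts follow power laws. Its de Finetti measure, the stable-beta process (SBP), has a stability exponent $\sigma\in[0,1)$ and a concentration $c>-\sigma$. At $\sigma=0$ it is the beta process [2]. Grouped data call for a hierarchy in which each group perturbs a common parent [3]. Teh and Görür could not build one, for want of an SBP with an atomic base measure, and Roy [4] later supplied a definition. In the resulting hierarchy, however, a single group is generally not described by an SBP once the parent is integrated out.

In this paper we ask which stable-beta processes can be children of which others. For perturbations that work for every base measure, in Roy's sense, the answer is that $(c,\sigma)$ can be a parent of $(c',\sigma')$ if and only if

$$0<\sigma'\le\sigma\ \text{ and }\ \frac{c'}{\sigma'}\le\frac c\sigma,\qquad\text{or}\qquad \sigma=\sigma'=0\ \text{ and }\ c'\le c. \tag{1}$$

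The perturbation has a simple description. Suppose $\sigma>0$ and put $a=\sigma'/\sigma$. Separately for each dish, the customers of the child are seated as follows:

- Customer 1 wears red and opens the first table.
- When $n$ customers occupy $k$ tables and $J$ of them wear red, put $p=\frac{J+c'/\sigma'}{n+c/\sigma}$. Customer $n+1$ then:
    - wears red and opens a new table with probability $p\,\frac{a(c+k)}{n+c'}$;
    - wears red and joins a given table, with $j$ red and $l$ blue customers, with probability $p\,\frac{j+l-a+\sigma' l}{n+c'}$;
    - wears blue and joins that table with probability $(1-p)\,\frac{j+l-\sigma' j}{n+c'}$.

Each table orders the dish independently, with the probability that the parent assigns to it. A customer tries the dish when her table orders it. When $\sigma=0$ the same rules apply with $a=c'/c$ and $p=1$. We will show that the seating is exchangeable once the colors are forgotten, and that the child's customers follow the IBP with parameters $(c',\sigma')$ exactly.

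The closest earlier result is Pitman's coagulation-fragmentation duality [5]. It says that a Pitman-Yor child of a Pitman-Yor parent is marginally Pitman-Yor when the parameters move along a ray, $(c',\sigma')=a(c,\sigma)$, and it underlies the sequence memoizer [6, 7]. This is the case of our restaurant in which nobody wears blue. The dualities of [8, 9] shift the concentration off the ray. There the finer partition is Pitman-Yor and the coagulating partition is not, whereas in a hierarchy the parent does the coagulating. Wider classes of dualities are constructed in [10, 11], and other hierarchical IBPs are analyzed in [12]. To our knowledge, none of these works determines the possible pairs of parent and child.

Our construction uses the known correspondence between coagulation and composition of Laplace exponents [13, 14, 11]. The new ingredients are an exponent suited to this problem, the restaurant that it produces, and the proofs that no other parameters are possible.

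Section 2 reviews the random measures and partitions that we need. Section 3 states and proves the characterization. Section 4 builds hierarchical word occurrence models from it, and Section 5 is a discussion.

## 2 Links and Exchangeable Partitions

Write $\omega=(c,\sigma)$ and $b=c+\sigma>0$, with primes for the child. Let $(x)_n$ be the rising factorial. We write $f\asymp g$ when $f/g$ lies between positive constants that depend only on the parameters.

The SBP with mass $\alpha$ and smooth base distribution $H$ is the completely random measure with Lévy measure $\alpha\rho_\omega(du)H(d\theta)$, where

$$\rho_\omega(du)=\frac{\Gamma(1+c)}{\Gamma(1-\sigma)\Gamma(b)}u^{-1-\sigma}(1-u)^{b-1}du. \tag{2}$$

Thus $u\rho_\omega(du)$ is the $\mathrm{Beta}(1-\sigma,b)$ distribution. For $n\ge1$,

$$\chi_\omega(n):=\int u^n\rho_\omega(du)=\frac{(1-\sigma)_{n-1}}{(1+c)_{n-1}}\asymp n^{-b},\qquad
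\varphi_\omega(n):=\int\big(1-(1-u)^n\big)\rho_\omega(du)=\sum_{i=0}^{n-1}\frac{(b)_i}{(1+c)_i}. \tag{3}$$

We have $\varphi_\omega(n)\asymp n^\sigma$ if $\sigma>0$, and $\varphi_\omega(n)\asymp\log(1+n)$ if $\sigma=0$. Per unit of mass, $\chi_\omega(n)$ is the expected number of dishes tried by all of $n$ customers, and $\varphi_\omega(n)$ is the expected number tried by at least one.

A *link* is a Markov kernel $K$ from $[0,1]$ to itself with $\int vK(u,dv)=u$. It turns a parent $\mu=\sum u_i\delta_{\theta_i}$ into a child $\mu'=\sum v_i\delta_{\theta_i}$, with independent $v_i\sim K(u_i,\cdot)$. In particular $\mathbb E[\mu'|\mu]=\mu$.

Let $\Pi$ be an exchangeable partition of $\mathbb N$, with $N_n$ blocks among its first $n$ elements. Toss a $\mathrm{Bernoulli}(u)$ coin for each block and give each element the outcome of its block. Let $Q_\Pi(u,\cdot)$ be the law of the limiting frequency of ones. This is a link, with

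$$\int v^nQ_\Pi(u,dv)=\mathbb E[u^{N_n}],\qquad \int(1-v)^nQ_\Pi(u,dv)=\mathbb E[(1-u)^{N_n}]. \tag{4}$$

We call such links *franchise links*. They are the kernels of Roy's continuum-of-urns scheme [4].

The Pitman-Yor partition $\mathrm{PY}(\omega)$ gives a particular partition of $\{1,\dots,n\}$, with block sizes $n_1,\dots,n_k$, the probability [14]

$$\frac{\prod_{i=1}^{k-1}(c+i\sigma)}{(1+c)_{n-1}}\prod_{i=1}^k(1-\sigma)_{n_i-1}. \tag{5}$$

Its first $n$ elements form a single block with probability $\chi_\omega(n)$, and $\mathbb E[N_n]=\varphi_\omega(n)$. If $\sigma>0$, then $N_n/n^\sigma$ has a positive finite limit almost surely [14]. We write $Q_\omega$ for its franchise link. When $\sigma=0$, $Q_\omega(u,\cdot)$ is $\mathrm{Beta}(cu,c(1-u))$.

Given independent exchangeable partitions $\Pi$ and $\tilde\Pi$, number the blocks of $\Pi$ in order of appearance and merge those whose numbers share a block of $\tilde\Pi$. The result, $\mathrm{Coag}(\Pi,\tilde\Pi)$, is exchangeable, and the operation is associative. It has $\tilde N_{N_n}$ blocks among its first $n$ elements. Comparing moments in (4) gives

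$$Q_{\mathrm{Coag}(\Pi,\tilde\Pi)}=Q_{\tilde\Pi}\,Q_\Pi, \tag{6}$$

where the kernel on the left of a product acts first. In a hierarchical species sampling model, $\Pi$ seats the child's customers and $\tilde\Pi$ belongs to the parent.

Finally, a *base measure* is a finite measure $B=\alpha H+\sum u_i\delta_{\theta_i}$ with $H$ smooth, $\alpha\ge0$ and $u_i\le1$. Following [4], $\mathrm{SBP}(\omega,B)$ is the completely random measure with Lévy measure $\alpha\rho_\omega(du)H(d\theta)$ and a fixed atom at each $\theta_i$ whose mass has law $Q_\omega(u_i,\cdot)$. By the marking theorem [15], a link $K$ turns $\mathrm{SBP}(\omega,B)$ into $\mathrm{SBP}(\omega',B)$ for every $B$ if and only if

$$\rho_\omega K=\rho_{\omega'}\quad\text{on }(0,1], \tag{7a}$$

$$Q_\omega K=Q_{\omega'}. \tag{7b}$$

For smooth nonzero $B$ the requirement is (7a) alone.

## 3 Stable-beta Children of Stable-beta Processes

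Write $\omega\succeq\omega'$ when (1) holds. Let $\Pi_{\omega,\omega'}$ be the partition into tables in the restaurant of the introduction.

**Theorem 1.** *The following are equivalent.*

1. *$\omega\succeq\omega'$.*
2. *Some exchangeable partition $\Pi$ satisfies $\mathrm{Coag}(\Pi,\mathrm{PY}(\omega))\sim\mathrm{PY}(\omega')$.*
3. *Some link turns $\mathrm{SBP}(\omega,B)$ into $\mathrm{SBP}(\omega',B)$ for every base measure $B$.*
4. *Some franchise link does so for smooth base measures.*

*In that case the partition in 2 has the law of $\Pi_{\omega,\omega'}$, and the link in 3 agrees with its franchise link for Lebesgue almost every $u$.*

Statement 3 puts no structure on the link, and statement 4 does not involve atomic base measures. If both demands are dropped, more children appear.

**Proposition 2.** *Some link turns $\mathrm{SBP}(\omega,B)$ into $\mathrm{SBP}(\omega',B)$ for smooth base measures if and only if $\sigma'\le\sigma$ and $c'+\sigma'\le c+\sigma$.*

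For example, a power-law parent can have an ordinary beta process as a child under Proposition 2, but never under Theorem 1. The next result shows that the hierarchies of [3, 4], whose links are Dirichlet or Pitman-Yor, cannot leave Pitman's rays.

**Proposition 3.** *Let $0\le a<1$ and $\gamma>-a$. The link $Q_{(\gamma,a)}$ turns an SBP with parameters $(c,\sigma)$ and smooth nonzero base measure into an SBP if and only if $a>0$ and $\gamma=ac$.*

Sections 3.1 and 3.2 show that statement 1 implies the others. Sections 3.3 and 3.4 prove the converses and Proposition 2. Proposition 3 is derived in Appendix B.

### 3.1 The Two-color Chinese Restaurant Process

Assume (1), and first let $\sigma>0$. Put $\eta=c/\sigma-c'/\sigma'\ge0$. Since $1\le J\le n$ and $c'/\sigma'>-1$, we have $p>0$ and

$$1-p=\frac{\eta+n-J}{n+c/\sigma}\ge0.$$

All the seating probabilities are therefore nonnegative. Multiplied by $n+c'$, they add up to

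$$p\big(ac+n+\sigma'(n-J)\big)+(1-p)(n-\sigma'J)=n-\sigma'J+p\sigma'(n+c/\sigma)=n+c',$$

so the process is well defined.

Now multiply the probabilities along a colored seating of $n$ customers, with $k$ tables and $J$ red customers. The denominators $n+c'$ contribute $1/(1+c')_{n-1}$, and the openings of tables contribute $a^{k-1}(1+c)_{k-1}$. The factors $p$ and $1-p$ contribute

$$\frac{(b'/\sigma')_{J-1}(\eta)_{n-J}}{(b/\sigma)_{n-1}}=\mathbb E\big[q^{J-1}(1-q)^{n-J}\big],\qquad q\sim\mathrm{Beta}(b'/\sigma',\eta), \tag{8}$$

with $q=1$ if $\eta=0$.

Each remaining factor depends only on the sequence of colors at one table. To collect these factors, define polynomials $W_m(q)$ as follows. Start with $W_1=aq$. Obtain $W_{m+1}$ from $W_m$ by replacing each term $q^j(1-q)^l$, where $j+l=m$, with

$$q^j(1-q)^l\big[(m-a+\sigma'l)\,q+(m-\sigma'j)(1-q)\big]. \tag{9}$$

Summing over colorings, a particular partition with table sizes $n_1,\dots,n_k$ has probability

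$$\frac{(1+c)_{k-1}}{(1+c')_{n-1}}\ \mathbb E\Big[\frac1{aq}\prod_{i=1}^kW_{n_i}(q)\Big]. \tag{10}$$

This is a symmetric function of the table sizes, so $\Pi_{\omega,\omega'}$ is exchangeable. When $\sigma=0$ nobody wears blue, and (10) holds with $q=1$ and $W_m(1)=a(1-a)_{m-1}$.

### 3.2 Coagulation and Fragmentation

For $\sigma>0$ the polynomials $W_m$ describe the derivatives of one function. Let

$$\Phi(z)=(1+z^{\sigma'})^{1/\sigma},\qquad q=\frac{z^{\sigma'}}{1+z^{\sigma'}},\qquad z>0.$$

We claim that

$$(-1)^{m-1}z^m\Phi^{(m)}(z)=\Phi(z)W_m(q). \tag{11}$$

With $\mathcal D=z\,d/dz$ we have $\mathcal D\Phi=aq\Phi$ and $\mathcal Dq=\sigma'q(1-q)$. The first identity is (11) for $m=1$. The left side of (11) advances from $m$ to $m+1$ under the operator $m-\mathcal D$. This operator multiplies $\Phi\,q^j(1-q)^l$ by

$$m-aq-\sigma'j(1-q)+\sigma'lq,$$

which is the bracket in (9). The claim follows by induction.

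Next differentiate $\Phi^\sigma/\sigma=(1+z^{\sigma'})/\sigma$ a total of $M\ge1$ times, using Faà di Bruno's formula on the left. The $k$th derivative of $y^\sigma/\sigma$ is $(-1)^{k-1}(1-\sigma)_{k-1}y^{\sigma-k}$. Substituting (11) and dividing by $(-1)^{M-1}z^{-M}\Phi^\sigma$ gives

$$\sum_{\pi}(1-\sigma)_{|\pi|-1}\prod_{A\in\pi}W_{|A|}(q)=aq\,(1-\sigma')_{M-1}, \tag{12}$$

where $\pi$ ranges over the partitions of a set of size $M$. Both sides are polynomials in $q$, so (12) holds at $q=1$ as well. Keeping $q=1$ and letting $\sigma\to0$ with $\sigma'=a\sigma$ extends it to the case $\sigma=0$.

Now coagulate $\Pi_{\omega,\omega'}$ by $\mathrm{PY}(\omega)$. Fix a partition $C_1,\dots,C_r$ of $\{1,\dots,n\}$ and a partition $\pi_i$ of each $C_i$. Consider the event that the tables are the blocks of the $\pi_i$ and that they merge into the $C_i$. Its probability is the product of (10) and (5), the latter evaluated at the sizes $|\pi_1|,\dots,|\pi_r|$. The factor $(1+c)_{k-1}$ cancels, leaving

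$$\frac{\prod_{i=1}^{r-1}(c+i\sigma)}{(1+c')_{n-1}}\ \mathbb E\Big[\frac1{aq}\prod_{i=1}^r\Big\{(1-\sigma)_{|\pi_i|-1}\prod_{A\in\pi_i}W_{|A|}(q)\Big\}\Big]. \tag{13}$$

By (12), summing over the $\pi_i$ replaces the expectation with $\mathbb E[(aq)^{r-1}]\prod_i(1-\sigma')_{|C_i|-1}$. Moreover,

$$\mathbb E[(aq)^{r-1}]\prod_{i=1}^{r-1}(c+i\sigma)=\prod_{i=1}^{r-1}(c'+i\sigma').$$

For $\sigma>0$ this follows from $\mathbb E[q^{r-1}]=(b'/\sigma')_{r-1}/(b/\sigma)_{r-1}$, and for $\sigma=0$ from $ac=c'$. The sum is therefore (5) with parameters $\omega'$. Thus statement 1 implies statement 2.

Formula (13) also gives the dual fragmentation. Given the coarse blocks $C_1,\dots,C_r$, draw $q\sim\mathrm{Beta}(b'/\sigma'+r-1,\eta)$, or set $q=1$ if $\eta=0$ or $\sigma=0$. Then split the blocks independently, choosing $\pi_i$ with probability equal to the term in braces divided by $aq(1-\sigma')_{|C_i|-1}$. For $q=1$ and $a<1$ this is Pitman's fragmentation by $\mathrm{PY}(-\sigma',a)$.

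The partition in statement 2 is unique in law. The probability that the coagulation restricts to a given $\pi$ has two parts. One is the probability that $\Pi$ restricts to $\pi$, times the positive probability that the first $|\pi|$ elements of $\mathrm{PY}(\omega)$ lie in distinct blocks. The other involves only strictly finer values of $\Pi$. We can therefore solve for the law of $\Pi$, starting from the finest partition.

Statement 2 implies statements 3 and 4, with $K=Q_\Pi$. Indeed (7b) follows from (6). For (7a), (4) gives

$$\int v^n(\rho_\omega Q_\Pi)(dv)=\mathbb E[\chi_\omega(N_n)].$$

This is the probability that the first $n$ elements form a single block of the coagulation, which is $\chi_{\omega'}(n)$. The moments of order $n\ge1$ determine a measure on $(0,1]$ when they are finite, so (7a) holds.

### 3.3 Power-law Obstructions

Let $K$ be any link satisfying (7a). Jensen's inequality gives $\varphi_{\omega'}(n)\le\varphi_\omega(n)$ and $\chi_{\omega'}(n)\ge\chi_\omega(n)$. By (3), $\sigma'\le\sigma$ and $b'\le b$.

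Conversely, suppose that these two inequalities hold. The density of $\mathrm{Beta}(1-\sigma',b')$ relative to $\mathrm{Beta}(1-\sigma,b)$ is proportional to $u^{\sigma-\sigma'}(1-u)^{b'-b}$, which is nondecreasing. So the increasing map $T$ carrying the latter distribution to the former has $T(u)\ge u$. For $0<u<1$ let

$$K(u,\cdot)=\frac u{T(u)}\,\delta_{T(u)}+\Big(1-\frac u{T(u)}\Big)\delta_0 .$$

This is a link, and $v\,(\rho_\omega K)(dv)$ is the image of $u\rho_\omega(du)$ under $T$. Hence (7a) holds, which proves Proposition 2.

Now suppose that a franchise link $Q_\Pi$ satisfies (7a). By (4),

$$\varphi_{\omega'}(n)=\mathbb E[\varphi_\omega(N_n)],\qquad \chi_{\omega'}(n)=\mathbb E[\chi_\omega(N_n)]. \tag{14}$$

If $\sigma=0$, Proposition 2 already gives (1). If $\sigma>0$, convexity of $x\mapsto x^{-b/\sigma}$ gives

$$n^{-b'}\asymp\mathbb E[N_n^{-b}]\ \ge\ \mathbb E[N_n^\sigma]^{-b/\sigma}\asymp\varphi_{\omega'}(n)^{-b/\sigma}.$$

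This is impossible if $\sigma'=0$, and otherwise it forces $b'\le b\sigma'/\sigma$. The last inequality is the same as $c'/\sigma'\le c/\sigma$. Together with $\sigma'\le\sigma$, this shows that statement 4 implies statement 1.

In words, a smaller exponent requires fewer tables, and with fewer tables the customers agree more often. The child must then have enough very popular dishes.

### 3.4 Atomic Base Measures

An arbitrary link has no tables to count, so we need a different argument. We regard the mass of a fixed atom as an observation about its base mass $u$. Applying a link cannot make this observation more informative, in the sense of Blackwell [17].

We use the coordinate $t=\log\frac v{1-v}$. For $\sigma>0$ and $0<u<1$, Appendix A shows that the density of $t$ under $Q_\omega(u,\cdot)$ is

$$C\,(1-u)^{-c/\sigma}(1+e^t)^{-c}\,h(t-\ell_u),\qquad \ell_u=\frac1\sigma\log\frac u{1-u}. \tag{15}$$

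Here $C$ and $h$ do not depend on $u$. The function $h$ is continuous, its Fourier transform has no real zeros, and

$$h(t)\asymp\min(e^{bt},e^{-\sigma t}). \tag{16}$$

For $\sigma=0$ the density is proportional to $e^{cut}(1+e^t)^{-c}$.

For $0<u<1/2$, let $M_\omega(u)$ be the smallest $M\le\infty$ such that $Q_\omega(u,\cdot)\le M\,Q_\omega(\frac12,\cdot)$ as measures. If $\sigma=0$ the ratio of the densities is unbounded, so $M_\omega(u)=\infty$. If $\sigma>0$, then (15) and (16) give

$$M_\omega(u)\asymp\sup_t\frac{h(t+|\ell_u|)}{h(t)}\asymp e^{b|\ell_u|}\asymp u^{-b/\sigma}. \tag{17}$$

A Markov kernel preserves inequalities between measures, so (7b) implies $M_{\omega'}(u)\le M_\omega(u)$.

Assume statement 3. Proposition 2 gives $\sigma'\le\sigma$ and $b'\le b$, which is (1) if $\sigma=0$. If $\sigma>0$, then $M_{\omega'}$ is finite, so $\sigma'>0$. Letting $u\to0$ in (17) gives $b'/\sigma'\le b/\sigma$. Thus statement 3 implies statement 1.

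It remains to prove uniqueness of the link. Let $K$ and $K^*$ both satisfy (7b). Fix $n\ge1$ and put

$$f(w)=\int v^n\big(K(w,dv)-K^*(w,dv)\big).$$

The $n$th moment of any link at $w$ lies between $w^n$ and $w$, so $|f(w)|\le nw(1-w)$. Since $c>-1$, the function

$$g(t)=f\Big(\frac{e^t}{1+e^t}\Big)(1+e^t)^{-c}$$

is bounded and integrable. By (7b), $f$ has integral zero under every $Q_\omega(u,\cdot)$.

If $\sigma>0$, this says that $\int g(t)h(t-\ell)\,dt=0$ for all real $\ell$, and taking Fourier transforms gives $g=0$ almost everywhere. If $\sigma=0$, it says that the two-sided Laplace transform of $g$ vanishes on an interval, with the same conclusion. So all moments of $K(w,\cdot)$ and $K^*(w,\cdot)$ agree for almost every $w$. This completes the proof of Theorem 1.

The same argument gives a reason to adopt Roy's definition. Fix $0<a<1$ and $\gamma>-a$. By the case of our restaurant with no blue customers, $Q_{(\gamma,a)}$ carries $\rho_{(\gamma/a,\sigma)}$ to $\rho_{(\gamma,a\sigma)}$ for every admissible $\sigma$. In the coordinate $t$, the measure $\rho_{(c,\sigma)}$ has density proportional to $e^{-\sigma t}(1+e^t)^{-c}$. Uniqueness of Laplace transforms then shows that any link with this property, for an open interval of values of $\sigma$, equals $Q_{(\gamma,a)}$ almost everywhere. So for positive exponents, Roy's definition is the only one, up to null sets, under which SBP hierarchies collapse along rays as Pitman-Yor hierarchies do.

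## 4 Word Occurrence Models on Trees

Teh and Görür fitted a separate SBP to each newsgroup of a corpus, and noted that a hierarchy would be the appropriate way to tie them together [1]. Theorem 1 provides one that leaves each group's marginal model intact.

Take a rooted tree whose parameters satisfy $\omega\succeq\omega'$ along each edge from parent to child. Draw an SBP with base measure $B$ at the root. Along each edge, apply the franchise link $Q_{\omega,\omega'}$ of $\Pi_{\omega,\omega'}$. Every node is then marginally an SBP with its own parameters and base measure $B$.

If $\omega\succeq\omega'\succeq\omega''$, associativity and the uniqueness in Theorem 1 give

$$\Pi_{\omega,\omega''}\overset d=\mathrm{Coag}(\Pi_{\omega',\omega''},\Pi_{\omega,\omega'}),\qquad Q_{\omega,\omega'}\,Q_{\omega',\omega''}=Q_{\omega,\omega''}. \tag{18}$$

An unobserved node with a single child can therefore be integrated out, leaving a model of the same form. The same holds for species sampling hierarchies with these seating plans and a Pitman-Yor root. This frees the collapsing step of the sequence memoizer from the constraint that the parameters stay on a ray.

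Consider a root with smooth base measure $\alpha H$ and $G$ children with common parameters $\omega'$. For a set $A$ with $H(A)>0$, each child has $\operatorname{var}\mu'(A)=\alpha H(A)\chi_{\omega'}(2)$. Two different children have covariance $\alpha H(A)\chi_\omega(2)$. If $\sigma'=\sigma$, their correlation is

$$\frac{1+c'}{1+c},$$

which takes every value in $(0,1]$ as $c$ ranges over $[c',\infty)$. So the strength of sharing can be tuned while all levels keep the same power law. By Proposition 3, no Pitman-Yor link allows this with SBP marginals when $\sigma>0$.

Exact simulation needs no truncation. To generate $n$ documents per group, draw $nG$ rows of the parent's IBP and allot $n$ rows to each group. For each group and each word appearing in these rows, run an independent two-color restaurant. A document seated at table $i$ contains the word exactly when the group's $i$th row does.

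The likelihood is explicit too. Let $\mathcal B_{m,s}(q)$ be the sum of $\prod_{A\in\pi}W_{|A|}(q)$ over partitions $\pi$ of $m$ items into $s$ blocks, with $\mathcal B_{0,0}=1$. By (10), a word with parent mass $u$ occurs in exactly a specified $m$ of a group's $n$ documents with probability

$$\sum_{s,s'}u^s(1-u)^{s'}\,\frac{(1+c)_{s+s'-1}}{(1+c')_{n-1}}\ \mathbb E\Big[\frac{\mathcal B_{m,s}(q)\,\mathcal B_{n-m,s'}(q)}{aq}\Big], \tag{19}$$

where the sum is over $0\le s\le m$ and $0\le s'\le n-m$ with $s+s'\ge1$. The numbers of words with the different nonempty occurrence patterns are independent Poisson variables. Each mean is the integral against $\alpha\rho_\omega$ of a product of terms (19), one per group, and reduces to a finite sum of beta integrals.

## 5 Discussion

We have determined when one stable-beta process can be the parent of another under independent, unbiased perturbations of its atoms. Links that work for all base measures, franchise links that work for smooth ones, and seating plans between Pitman-Yor processes all lead to the order (1). For positive exponents, Pitman's rays form a boundary of this order. The two-color restaurant supplies the rest.

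Our uniqueness statements concern statements 2 and 3 of Theorem 1. We do not claim uniqueness when only (7a) is required, and it would be useful to describe all links in that case. Statement 3 is relative to Roy's definition, and another treatment of atoms might allow more of the region in Proposition 2. We have not evaluated the models of Section 4 on data. A natural first experiment is to test whether freeing the concentration parameters improves prediction in featural hierarchies or in the sequence memoizer.

## A Derivation of the Density of a Fixed Atom

Let $0<\sigma<1$, and let $S$ have Laplace transform $e^{-\lambda^\sigma}$ and density $f_\sigma$. We use the following standard facts [18]. The function $F(x)=x^{1+\sigma}f_\sigma(x)$ is continuous, positive and bounded on $(0,\infty)$, with a positive limit at infinity. For $\operatorname{Re}s<\sigma$,

$$\mathbb E[S^s]=\frac{\Gamma(1-s/\sigma)}{\Gamma(1-s)},$$

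and this is never zero there.

The block frequencies of $\mathrm{PY}(\omega)$ are the normalized jumps of a $\sigma$-stable subordinator on $[0,1]$, with its law reweighted by the total mass to the power $-c$ [16]. The jump times are independent and uniform, so we may give a block the outcome one when its time is at most $u$.

Let $S_1,S_2$ be independent copies of $S$, and put $X=u^{1/\sigma}S_1$ and $Y=(1-u)^{1/\sigma}S_2$. Then $Q_\omega(u,\cdot)$ is the law of $X/(X+Y)$ under the weight $(X+Y)^{-c}/\mathbb E[S^{-c}]$. We have $t=\ell_u+\log(S_1/S_2)$ and

$$(X+Y)^{-c}=(1-u)^{-c/\sigma}(1+e^t)^{-c}S_2^{-c}.$$

This gives (15), where $h$ is the density of $\log(S_1/S_2)$ under the weight $S_2^{-c}$. Its Fourier transform at $\xi$ is $\mathbb E[S^{i\xi}]\,\mathbb E[S^{-c-i\xi}]$, which is nonzero because $-c<\sigma$.

Finally, direct substitution gives

$$h(t)=\int_0^\infty e^ty\,f_\sigma(e^ty)\,y^{-c}f_\sigma(y)\,dy=e^{-\sigma t}R(t)=e^{bt}R(-t),\qquad R(t)=\mathbb E\big[F(e^tS)S^{-b}\big].$$

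The last expression for $h$ uses the change of variable $x=e^ty$. By dominated convergence, $R$ is continuous and positive, with a positive finite limit at $+\infty$. Hence $R\asymp1$ on $[0,\infty)$, which proves (16).

## B Derivation of Proposition 3

If $a>0$ and $\gamma=ac$, then $\mathrm{PY}(\gamma,a)$ is $\Pi_{\omega,\omega'}$ for $\omega'=(ac,a\sigma)$, and Theorem 1 applies.

Conversely, suppose that $Q_{(\gamma,a)}$ carries $\rho_\omega$ to $\rho_{\omega'}$. The mass parameter cannot change, since links preserve means. Theorem 1 gives $\omega\succeq\omega'$. Let $N_n$ count the blocks of $\mathrm{PY}(\gamma,a)$.

We first show that $\sigma'=a\sigma$. This is clear if $\sigma=0$, so let $\sigma>0$, in which case $\sigma'>0$. If $a=0$, (14) would give $\varphi_{\omega'}(n)=O(\log n)$, so $a>0$. Jensen's inequality and Fatou's lemma then give $\mathbb E[N_n^\sigma]\asymp n^{a\sigma}$, and (14) gives $\sigma'=a\sigma$.

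For an exchangeable partition, the probabilities that two or three elements lie in distinct blocks are determined by the probabilities that they lie in one block. By (14), the latter agree for $\mathrm{Coag}(\mathrm{PY}(\gamma,a),\mathrm{PY}(\omega))$ and $\mathrm{PY}(\omega')$. The former multiply under coagulation. Therefore

$$\frac{c'+ia\sigma}{c'+i}=\frac{\gamma+ia}{\gamma+i}\cdot\frac{c+i\sigma}{c+i},\qquad i=1,2.$$

Put $x=1+\gamma$, $y=1+c$, $\lambda=1-a\sigma$ and

$$D=(1-a)y+(1-\sigma)x-(1-a)(1-\sigma).$$

The two equations become

$$1+c'=\frac{\lambda xy}{D},\qquad 2+c'=\frac{\lambda(x+1)(y+1)}{D+\lambda}.$$

Eliminating $c'$ gives $(D-\lambda x)(D-\lambda y)=0$, where

$$D-\lambda y=(1-\sigma)(\gamma-ac),\qquad D-\lambda x=(1-a)(c-\sigma\gamma).$$

If $\gamma=ac$, then $\gamma>-a$ forces $a>0$ and we are done.

Otherwise $c=\sigma\gamma$, $c'=c$ and $\gamma\ne0$. Since $b>0$ we have $\sigma>0$, and hence $a>0$. Now $b=\sigma(\gamma+1)$ and $b'=\sigma(\gamma+a)$. The inequality $b'\le ab$ from (1) forces $\gamma<0$, and then

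$$b'<\min(ab,\ \gamma+a). \tag{20}$$

For $0<s<1+\gamma/a$, the pair $(\gamma/a,\ s-\gamma/a)$ is an admissible parent. The first paragraph of this appendix applies to it, and (14) gives $\mathbb E[N_n^{-s}]\asymp n^{-as}$. If also $s\le b$, then

$$n^{-b'}\asymp\mathbb E[N_n^{-b}]\le\mathbb E[N_n^{-s}]\asymp n^{-as},$$

so $b'\ge as$. Letting $s$ increase to $\min(b,1+\gamma/a)$ contradicts (20).
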